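\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}

\title{Strong converse for quantum privacy amplification\\ via the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy amplification turns a partly secret random variable into a key that should be uniform and independent of an eavesdropper. For i.i.d.\ sources with finite-dimensional quantum side information, Salzmann and Datta showed that above the conditional entropy the error of every hash function tends to one exponentially fast. They bounded the exponent from below by Petz R\'enyi entropies, in both purified and trace distance. We give a short proof of both bounds. The hash function is written as a matrix inside the fidelity, and one application of the Cauchy--Schwarz inequality yields a one-shot estimate from which the theorem follows at every blocklength. No smoothing, hypothesis testing or monotonicity of entropies is used. We also show, by an explicit family of sources, that the factor $1/2$ in their trace distance bound cannot be replaced by any larger universal constant.
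\end{abstract}

\section{Introduction}

The optimal rate of an information-theoretic task separates the rates at which the error can be made to vanish from those at which it cannot. A \emph{strong converse} says that on the wrong side of this threshold the error tends to one, and the \emph{strong converse exponent} measures how quickly it does so. We consider the task of privacy amplification \cite{BBR,Renner}, in which a secret key is extracted from a random variable $X$ correlated with a quantum system $E$ held by an eavesdropper. Here the threshold is the conditional entropy $H(X|E)$.

Salzmann and Datta \cite[Theorem 3]{SD} proved a lower bound on the strong converse exponent of this task that is valid for all hash functions. It is the main theorem of their paper, and the input to their analysis of insecure communication. Their proof has two substantial ingredients. One is that hashing does not increase the smoothed min-entropy \cite{LYH}. The other is a strong converse for the smoothed max-relative entropy, which they derive from the quantum Hoeffding bound \cite{Hayashi,ANSV}.

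The exact exponent in purified distance has since been found by Rubboli and Tomamichel \cite{RuT}, and their converse gives the shortest earlier route to the theorem that we know. It uses H\"older's inequality to bound the fidelity by a club-sandwiched entropy of the key, and McCarthy's trace inequality to pass from the key to the source. A comparison between sandwiched and Petz entropies \cite{TBH,Wilde} then recovers the bound of \cite{SD}. Related results concern a fidelity optimised over the eavesdropper's state \cite{LWD,LY}, trace distance bounds from measured smooth entropies \cite{ReT}, and the trace distance averaged over 2-universal families of hash functions \cite{SGC,RC,CGLQ}.

Both of the routes just described pass through an auxiliary entropy that is monotone under hashing. The Petz entropy in the final statement lacks this property (see Remark~\ref{rem:naive}). In this paper we show that no such detour is needed. The fidelity of the hashed state can be written in terms of the \emph{unhashed} state and a $0$--$1$ matrix representing the hash function. After one application of the Cauchy--Schwarz inequality, this matrix drops out. The estimate we use adapts a fidelity bound of Audenaert, Nussbaum, Szko{\l}a and Verstraete \cite[Theorem 6]{ANSV}, and we prove it in full.

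\subsection{The extraction problem}

All alphabets are finite, all Hilbert spaces are finite dimensional, and logarithms are to base 2. The source is a classical-quantum (c-q) state
\begin{equation*}
\rho_{XE}=\sum_{x\in\X}p_x\kb{x}\otimes\rho_E^x
\end{equation*}
with marginal $\rho_E=\sum_x p_x\rho^x_E$. For a hash function $f:\X\to\Z$, the actual and the ideal output are
\begin{equation*}
\rho^f_{ZE}=\sum_{x\in\X}p_x\kb{f(x)}\otimes\rho_E^x,
\qquad
\tau_{ZE}=\frac{\1_Z}{|\Z|}\otimes\rho_E .
\end{equation*}
The smallest errors in trace distance and in the purified distance $P$ are
\begin{equation*}
\Delta_1(\X\to\Z)=\min_f\tfrac12\big\|\rho^f_{ZE}-\tau_{ZE}\big\|_1,
\qquad
\Delta_P(\X\to\Z)=\min_f P\big(\rho^f_{ZE},\tau_{ZE}\big),
\end{equation*}
where $f$ ranges over all functions. At blocklength $n$ and rate $R\ge0$, the source is $\rho_{XE}^{\otimes n}$ and the key alphabet $\Z_n$ has $\lfloor 2^{nR}\rfloor$ elements.

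\section{Main results}

Let $F$ denote the fidelity and $H_\alpha(X|E)$ the Petz R\'enyi conditional entropy, both recalled in Section~\ref{sec:prelim}, and put
\begin{equation*}
\Gamma(R):=\sup_{0\le\alpha\le1}(1-\alpha)\big(R-H_\alpha(X|E)\big).
\end{equation*}

\begin{itemize}
\item \textbf{A direct proof of the strong converse:} For every hash function $f$ and every $0\le\alpha<1$ we prove
\begin{equation*}
F\big(\rho^f_{ZE},\tau_{ZE}\big)^2\le 2^{-(1-\alpha)(\log|\Z|-H_\alpha(X|E))}.
\end{equation*}
For i.i.d.\ sources it follows that the strong converse exponent is at least $\Gamma(R)$ in purified distance and at least $\Gamma(R)/2$ in trace distance (Theorem~\ref{thm:main}). These two bounds are the full statement of \cite[Theorem 3]{SD}. The whole proof consists of Lemma~\ref{lem:key} and the computation in Section~\ref{sec:PA}.

\item \textbf{Optimality of the constants:} Salzmann and Datta attributed the factor $1/2$ to their method, and conjectured an inequality that would remove it. We give a family of sources and rates for which the purified distance bound is attained, and along which the ratio of the trace distance exponent to $\Gamma(R)$ tends to $1/2$ (Proposition~\ref{prop:sharp}). The conjectured inequality fails for these sources. This part is not needed for the proof of Theorem~\ref{thm:main}.
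\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Fidelity and distances}

We write $\|A\|_1=\Tr\sqrt{A^*A}$ for the trace norm. For states $\rho,\sigma$, the fidelity is $F(\rho,\sigma)=\Tr\sqrt{\sigma^{1/2}\rho\,\sigma^{1/2}}$ and the purified distance is $P(\rho,\sigma)=\sqrt{1-F(\rho,\sigma)^2}$. We have
\begin{equation}\label{eq:dist}
\tfrac12F(\rho,\sigma)^2\le 1-P(\rho,\sigma)\le F(\rho,\sigma)^2,
\qquad
1-\tfrac12\|\rho-\sigma\|_1\le F(\rho,\sigma).
\end{equation}
The first pair of inequalities holds because $1-P=F^2/(1+P)$. The last is the standard Fuchs--van de Graaf inequality \cite{FvdG}, which is used here, as in \cite{SD}, to pass to the trace distance.

\subsection{Conditional R\'enyi entropies}

For $0\le\alpha<1$, the Petz R\'enyi conditional entropy is
\begin{equation*}
H_\alpha(X|E):=\frac{1}{1-\alpha}\log\Tr\Big(\rho_{XE}^{\alpha}\big(\1_X\otimes\rho_E^{1-\alpha}\big)\Big),
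\end{equation*}
where $\rho^0$ is the projection onto the support of $\rho$. We set $H_1(X|E):=H(X|E)$. The trace factorises over tensor products, so $H_\alpha(X^n|E^n)=nH_\alpha(X|E)$ for the state $\rho_{XE}^{\otimes n}$.

\section{A Cauchy--Schwarz bound for the trace norm}

The following lemma is the only estimate we need beyond \eqref{eq:dist}. It places no restriction on the norm of $V$.

\begin{lemma}\label{lem:key}
Let $\rho$ be a state on $\cH$, let $\tau$ be a state on $\cK$, and let $V:\cK\to\cH$ be linear. Then for $0\le\alpha<1$,
\begin{equation}\label{eq:key}
\big\|\rho^{1/2}V\tau^{1/2}\big\|_1^2\le\Tr\big(\rho^\alpha V\tau^{1-\alpha}V^*\big).
\end{equation}
\end{lemma}

\begin{proof}
Take spectral decompositions $\rho=\sum_i r_i\kb{a_i}$ and $\tau=\sum_j t_j\kb{b_j}$ with all $r_i,t_j>0$. By the polar decomposition, there is a contraction $W:\cH\to\cK$ with $\|\rho^{1/2}V\tau^{1/2}\|_1=\Tr(W\rho^{1/2}V\tau^{1/2})$. Put $v_{ij}=\bra{a_i}V\ket{b_j}$ and $w_{ij}=\bra{b_j}W\ket{a_i}$. The Cauchy--Schwarz inequality gives
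\begin{equation*}
\big\|\rho^{1/2}V\tau^{1/2}\big\|_1^2
=\Big|\sum_{i,j}\sqrt{r_it_j}\,v_{ij}w_{ij}\Big|^2
\le\Big(\sum_{i,j}r_i^{\alpha}t_j^{1-\alpha}|v_{ij}|^2\Big)\Big(\sum_{i,j}r_i^{1-\alpha}t_j^{\alpha}|w_{ij}|^2\Big).
\end{equation*}
The first factor is the right-hand side of \eqref{eq:key}. Since $W$ is a contraction, every row sum and every column sum of $(|w_{ij}|^2)$ is at most 1. Together with $r_i^{1-\alpha}t_j^\alpha\le(1-\alpha)r_i+\alpha t_j$, this bounds the second factor by $(1-\alpha)\sum_ir_i+\alpha\sum_jt_j=1$.
\end{proof}

\begin{remark}
For $V=\1$ the lemma reads $F(\rho,\tau)^2\le\Tr(\rho^\alpha\tau^{1-\alpha})$, which is due to Audenaert et al.\ \cite[Theorem 6]{ANSV}. Their proof by H\"older's inequality for Schatten norms also carries over: for $0<\alpha<1$, apply it with exponents $\frac{2}{1-\alpha},2,\frac2\alpha$ to
\begin{equation*}
\rho^{1/2}V\tau^{1/2}=\rho^{(1-\alpha)/2}\cdot\rho^{\alpha/2}V\tau^{(1-\alpha)/2}\cdot\tau^{\alpha/2}.
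\end{equation*}
The expansion in two eigenbases used above is familiar from \cite{NS}. Our contribution is the observation that $V$ can carry the hash function.
\end{remark}

\section{Strong converse bounds for arbitrary hash functions}\label{sec:PA}

We now state the theorem of Salzmann and Datta, which is \eqref{eq:asym1}--\eqref{eq:asymP} below, together with the non-asymptotic bounds from which we obtain it.

\begin{theorem}\label{thm:main}
Let $\rho_{XE}$ be a c-q state. For every $f:\X\to\Z$ and every $0\le\alpha<1$,
\begin{equation}\label{eq:oneshot}
F\big(\rho^f_{ZE},\tau_{ZE}\big)^2\le 2^{-(1-\alpha)(\log|\Z|-H_\alpha(X|E))}.
\end{equation}
For $R\ge0$ and $|\Z_n|=\lfloor2^{nR}\rfloor$ we have, for all $n\ge1$,
\begin{equation}\label{eq:finite}
1-\Delta_1(\X^n\to\Z_n)\le\sqrt2\cdot2^{-n\Gamma(R)/2},
\qquad
1-\Delta_P(\X^n\to\Z_n)\le2\cdot2^{-n\Gamma(R)}.
\end{equation}
In particular,
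\begin{align}
\liminf_{n\to\infty}\frac{-\log\big(1-\Delta_1(\X^n\to\Z_n)\big)}{n}&\ge\sup_{0\le\alpha\le1}\frac{1-\alpha}{2}\big(R-H_\alpha(X|E)\big),\label{eq:asym1}\\
\liminf_{n\to\infty}\frac{-\log\big(1-\Delta_P(\X^n\to\Z_n)\big)}{n}&\ge\sup_{0\le\alpha\le1}(1-\alpha)\big(R-H_\alpha(X|E)\big).\label{eq:asymP}
\end{align}
\end{theorem}

\begin{remark}
Since $H_\alpha(X|E)\to H(X|E)$ as $\alpha\to1$, we have $\Gamma(R)>0$ whenever $R>H(X|E)$. So both errors tend to one exponentially fast at all such rates. The exact purified distance exponent of \cite{RuT} can be larger than $\Gamma(R)$, and we do not reprove that result.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Abbreviate $\rho=\rho_{XE}$ and $\tau=\tau_{ZE}$, and let
\begin{equation*}
V:=\sum_{x\in\X}\ket{x}\!\bra{f(x)}\otimes\1_E .
\end{equation*}
Because $\rho$ is block diagonal in $x$, we have $V^*\rho V=\rho^f_{ZE}$. Hence
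\begin{equation*}
F\big(\rho^f_{ZE},\tau\big)=\Tr\sqrt{\tau^{1/2}V^*\rho V\tau^{1/2}}=\big\|\rho^{1/2}V\tau^{1/2}\big\|_1 .
\end{equation*}
Moreover,
\begin{equation*}
V\tau^{1-\alpha}V^*=|\Z|^{\alpha-1}\sum_{x,x':\,f(x)=f(x')}\ket{x}\!\bra{x'}\otimes\rho_E^{1-\alpha}.
\end{equation*}
As $\rho^\alpha$ is also block diagonal, only the terms with $x=x'$ contribute to the trace against it, and these terms do not depend on $f$. Lemma~\ref{lem:key} therefore gives
\begin{equation*}
F\big(\rho^f_{ZE},\tau\big)^2\le\Tr\big(\rho^\alpha V\tau^{1-\alpha}V^*\big)=|\Z|^{\alpha-1}\Tr\Big(\rho^\alpha\big(\1_X\otimes\rho_E^{1-\alpha}\big)\Big),
\end{equation*}
which is \eqref{eq:oneshot}.

Now apply \eqref{eq:oneshot} to $\rho_{XE}^{\otimes n}$ and any $f_n:\X^n\to\Z_n$. Since $\log|\Z_n|\ge nR-1$, the squared fidelity is at most $2\cdot2^{-n(1-\alpha)(R-H_\alpha(X|E))}$. This holds trivially for $\alpha=1$ as well, so the squared fidelity is at most $2\cdot2^{-n\Gamma(R)}$. By \eqref{eq:dist} we obtain \eqref{eq:finite}, and letting $n\to\infty$ gives \eqref{eq:asym1} and \eqref{eq:asymP}.
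\end{proof}

\section{Optimality of the constants}

For the trace distance averaged over a 2-universal family of hash functions, the strong converse exponent equals $\Gamma(R)$ \cite{SGC,RC,CGLQ}. One might therefore hope to drop the factor $1/2$ in \eqref{eq:asym1}. On the other hand, it is known that with quantum side information, trace distance converses for arbitrary hash functions can be weaker than their classical counterparts \cite{Renes,ReT}. The next proposition shows that the factor cannot be improved at all.

\begin{proposition}\label{prop:sharp}
For every integer $m\ge2$ there is a c-q state such that, at the rate $R=2\log m$,
\begin{align}
\lim_{n\to\infty}\frac{-\log\big(1-\Delta_P(\X^n\to\Z_n)\big)}{n}&=\Gamma(R)=2\log\frac{m+1}{2},\label{eq:exP}\\
\limsup_{n\to\infty}\frac{-\log\big(1-\Delta_1(\X^n\to\Z_n)\big)}{n}&\le\log m.\label{eq:ex1}
\end{align}
Hence for every $c>1/2$, the bound \eqref{eq:asym1} with right-hand side $c\,\Gamma(R)$ fails when $m$ is large enough.
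\end{proposition}

\begin{proof}
Let $E$ have orthonormal basis $\ket0,\ket1,\dots,\ket{m^2}$. Let $X$ be uniform on $\{1,\dots,m^2\}\times\{+,-\}$, and give the eavesdropper the pure states
\begin{equation*}
\ket{\psi_{i,\pm}}=\frac{\sqrt m\,\ket i\pm\ket0}{\sqrt{m+1}},
\qquad\text{so that}\qquad
\rho_E=\frac{1}{m+1}\Big(\kb0+\frac1m\sum_{j=1}^{m^2}\kb j\Big).
\end{equation*}
Each of the $2m^2$ vectors satisfies $\bra{\psi_{i,\pm}}\rho_E\ket{\psi_{i,\pm}}=2/(m+1)^2$. Therefore
\begin{equation}\label{eq:H0}
H_0(X|E)=\log\frac{4m^2}{(m+1)^2},
\qquad
\Gamma(R)\ge R-H_0(X|E)=2\log\frac{m+1}{2}.
\end{equation}

Let $f(i,\pm)=i$, so that $|\Z|=m^2=2^R$. Forgetting the sign cancels the off-diagonal terms, and
\begin{equation*}
\rho^f_{ZE}=\frac{1}{m^2(m+1)}\sum_{i=1}^{m^2}\kb i\otimes\big(\kb0+m\kb i\big).
\end{equation*}
Both $\rho^f_{ZE}$ and $\tau_{ZE}$ are diagonal in the product basis; call their diagonals $u$ and $v$. With $\kappa=1/(m^2(m+1))$, we have $(u,v)=(\kappa,\kappa)$ at the points $(i,0)$ and $(u,v)=(\kappa m,\kappa/m)$ at the points $(i,i)$. Elsewhere $u=0$. Thus
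\begin{equation}\label{eq:overlaps}
F\big(\rho^f_{ZE},\tau_{ZE}\big)=\sum\sqrt{uv}=\frac{2}{m+1},
\qquad
1-\tfrac12\big\|\rho^f_{ZE}-\tau_{ZE}\big\|_1=\sum\min(u,v)=\frac1m .
\end{equation}

At blocklength $n$, apply $f$ to each letter. The fidelity is multiplicative, so \eqref{eq:dist} gives $1-\Delta_P(\X^n\to\Z_n)\ge\frac12\big(\frac{2}{m+1}\big)^{2n}$. Combined with \eqref{eq:finite} and \eqref{eq:H0}, this proves \eqref{eq:exP}. A minimum of two products is at least the product of the termwise minima, so $1-\Delta_1(\X^n\to\Z_n)\ge m^{-n}$. This proves \eqref{eq:ex1}. The last claim follows because $(\log m)/\Gamma(R)\to1/2$ as $m\to\infty$.
\end{proof}

\begin{remark}\label{rem:naive}
In this example $H_0(Z|E)=\log m$, which exceeds $H_0(X|E)$ because $4m<(m+1)^2$. So hashing can increase the Petz conditional entropy, in line with the numerical evidence reported in \cite{RuT}. In particular, one cannot prove \eqref{eq:oneshot} by applying the case $V=\1$ of Lemma~\ref{lem:key} to the hashed state and then comparing entropies.
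\end{remark}

\begin{remark}
Let $H_{\min}^{\eps,\mathcal D}(X|E)$ be the supremum of $-\log\lambda$ over all sub-normalised states $\widetilde\rho\le\lambda\,\1_X\otimes\rho_E$ with $\max_{0\le\Lambda\le\1}|\Tr\Lambda(\rho_{XE}-\widetilde\rho)|\le\eps$. It was conjectured in \cite[Remark 5]{SD} that hashing does not increase this quantity. Take the example above with $\eps=1-1/m$. By \eqref{eq:overlaps}, the state $\tau_{ZE}$ is admissible for $\rho^f_{ZE}$, so $H_{\min}^{\eps,\mathcal D}(Z|E)\ge2\log m$. For the source, the test $\Lambda=\rho_{XE}^0$ gives $1/m\le\Tr(\Lambda\widetilde\rho)\le\lambda\,2^{H_0(X|E)}$. Hence
\begin{equation*}
H_{\min}^{\eps,\mathcal D}(X|E)\le\log m+H_0(X|E)<2\log m ,
\end{equation*}
and the conjectured inequality fails for every $m\ge2$.
\end{remark}

\end{document}
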